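# Limits of Phase Based Topology Learning in Undirected Consensus Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— Talukdar et al. recover the topology of a noisy consensus network by testing the phase of multivariate Wiener filters, outside a set of exceptional cases. We show that no other use of the phases can remove these exceptions. There are $2^{\binom{m-1}{2}}$ topologies on $m$ agents which, with suitable symmetric weights and white noise, give identical phases at all frequencies, even for filters computed on arbitrary subsets of the agents. This number is the largest possible. For doubly stochastic weights, the phases are guaranteed to determine the topology precisely when the permitted ratio of link weights times the permitted ratio of noise spectra is at most two. In contrast, the gains of the filters at the single frequency $\pi$ determine the weights among symmetric networks with self weights at least $1/3$, for unknown and unequal noise spectra. An example shows that this last result needs some lower bound on the self weights. Throughout, the noise is uncorrelated across agents and has continuous positive spectra.

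## I. INTRODUCTION

Agents running a consensus protocol repeatedly average their states with those of their neighbors. Receiver noise keeps the states fluctuating, and a passive observer can use the fluctuations to infer who communicates with whom. The task is hardest when the weights are unknown and each agent has its own unknown noise spectrum.

Materassi and Salapaka [2] showed that the non-causal Wiener filter of an agent involves only its neighbors and two hop neighbors. Talukdar, Deka, Attree, Materassi and Salapaka [1] observed that the filter of a strict two hop neighbor has phase $\pi$ at every frequency, and they prune all links with this property. A true link in a triangle can have the property too. The condition for this is given in [1] and, in full, in [3, Theorem 4], and both works set it aside as pathological. The finite sample analysis of [4] assumes a margin that excludes it. Sufficient conditions for a related static sign test to handle triangles appear in [5]. Since the full spectrum identifies such networks through causal filters [2], one may hope that a better phase test is always exact.

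In this article we show that no such test exists, and we determine how much the phases can guarantee. They always reveal a spanning tree, and in the worst case they say nothing about the remaining pairs of agents (Theorems 4.1 and 4.2). For doubly stochastic weights, suppose that link weights differ by a factor of at most $\rho$ and noise spectra by a factor of at most $\kappa$. The test of [1] is then exact if $\rho\kappa\le2$, while every phase based rule fails on some network if $\rho\kappa>2$ (Theorem 4.3). If weak links are allowed, almost any two graphs can be given the same phases (Theorem 4.4).

We then show that the information missing from these examples is present in the gains. Earlier methods that recover symmetric weights from one spectral or covariance matrix take the noise spectra to be equal [6] or known [7], [8]. We need neither assumption, provided that the self weights are at least $1/3$ (Theorem 5.1). Without a bound on the self weights, the statement is false (Theorem 5.2).

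Sections II and III fix the notation and the model. Section IV treats the phases and Section V the gains. Section VI works out a five node example, and Section VII concludes. The proof of Theorem 5.2 is in the Appendix.

## II. PRELIMINARIES

The agents form the set $\mathcal V=\{1,\dots,m\}$, and all graphs are labeled. We write $\mathbf 1$ for the vector of ones and $\|M\|$ for the largest absolute row sum of $M$. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. Throughout, $z=e^{\hat j\omega}$ and $s=|1-z|^2\in[0,4]$.

*Definition 1 (Consensus Matrix):* A matrix $A=[a_{ij}]$ is a consensus matrix if it is nonnegative, $A\mathbf 1=\mathbf 1$, its self weights $a_{ii}$ are positive, $a_{ij}>0$ exactly when $a_{ji}>0$, and the graph of its positive off-diagonal entries is connected. This graph is its topology. We put $\ell_i=1-a_{ii}$.

*Definition 2 (Schur Complement):* For a Hermitian matrix $K$ and $T\subseteq\mathcal V$ with complement $U$, let $K^{(T)}=K_{TT}-K_{TU}K_{UU}^{-1}K_{UT}$. We say that the agents in $U$ are eliminated. Elimination can be carried out in stages.

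## III. CONSENSUS DYNAMICS

A network evolves according to
$$x(k+1)=Ax(k)+p(k), \tag{1}$$
where $A$ is a consensus matrix. The components of $p$ are zero mean, wide sense stationary and mutually uncorrelated, with continuous positive spectra $\psi_i(\omega)$. Let $\Psi=\mathrm{diag}(\psi_i)$, $d_i=1/\psi_i$ and $D=\Psi^{-1}$. The network is called symmetric if $A=A^T$.

Define
$$K(z)=(zI-A)^*D\,(zI-A). \tag{2}$$
The common value of the agents drifts, but the increments of $x$ are stationary in steady state, with spectrum $sK(z)^{-1}$. A scalar factor does not affect Wiener filters. Hence, when agent $j\in T$ is estimated from the other agents of $T$, the filter applied to agent $i$ is
$$W^{(T)}_{ji}(z)=-K^{(T)}_{ji}(z)\big/K^{(T)}_{jj}(z). \tag{3}$$
The filters of [1] are $W_{ji}=W_{ji}^{(\mathcal V)}$.

The matrix $K(z)$ is positive definite for $z\ne1$, and the kernel of $K(1)$ is spanned by $\mathbf 1$. All proper principal submatrices are therefore positive definite. So for $|T|\ge2$ the denominator in (3) is positive, and the filter is continuous on the whole circle.

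Expanding (2) gives, for $i\ne j$,
$$K_{ij}=\sum_{k\ne i,j}d_ka_{ki}a_{kj}+d_ia_{ij}(1-\bar z-\ell_i)+d_ja_{ji}(1-z-\ell_j). \tag{4}$$
If $A$ is symmetric and $d_i=d_j=1$, this is the real number
$$K_{ij}=\sum_{k\ne i,j}d_ka_{ki}a_{kj}+a_{ij}(s-\ell_i-\ell_j). \tag{5}$$

*Definition 3 (Same Phases):* Two networks have the same phases if, at every frequency, each $W_{ji}$ of one is a positive multiple of the corresponding filter of the other. They have the same phases on all subsets if this holds for every $W^{(T)}_{ji}$.

The filters of two such networks also vanish in the same places. A rule that uses only phases and the pattern of nonzero filters cannot tell the networks apart.

*Lemma 3.1:* In a symmetric network, let $U\subset\mathcal V$ satisfy $d_k=1$ for $k\in U$. Suppose that each agent outside $U$ gives equal weights to all agents of $U$. Then $K_{UU}$ is real, and the rows of $K$ indexed outside $U$ do not depend on the weights of the links inside $U$.

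*Proof:* The first claim follows from (5). Changing the links inside $U$, with the self weights adjusted accordingly, adds to $zI-A$ a symmetric matrix $L$ supported on $U\times U$ with $L\mathbf 1=0$. For $i\notin U$, column $i$ of $D(zI-A)$ is unchanged and is constant on $U$. It is therefore orthogonal to every column of $L$. ∎

## IV. LEARNING TOPOLOGY FROM PHASES

We begin with what the phases always reveal.

*Theorem 4.1:* In every network, the pairs with $W_{ji}(1)>0$ are true links, and they connect all the agents. Consequently, networks with the same phases have at most $2^{\binom{m-1}{2}}$ different topologies.

*Proof:* If $i$ and $j$ are not linked, then $K_{ij}\ge0$ by (4), so $W_{ji}(1)\le0$. Let $S$ be a nonempty proper subset of $\mathcal V$. Since $\mathbf 1$ spans the kernel of $K(1)$,
$$\mathbf 1_S^TK(1)\mathbf 1_{\mathcal V\setminus S}=-\mathbf 1_S^TK(1)\mathbf 1_S<0 .$$
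Some pair across the cut therefore has $W_{ji}(1)>0$. Networks with the same phases thus share a spanning tree, which leaves $\binom m2-(m-1)=\binom{m-1}{2}$ pairs undecided. ∎

The next theorem shows that this bound is attained, even against an observer who tries every conditioning set.

*Theorem 4.2:* Let $m\ge3$. Link agent $m$ to every other agent with weight $a=1/(2m)$. Give it white noise of variance $3$, and give the others white noise of variance $1$. On $\{1,\dots,m-1\}$ place an arbitrary graph $\mathcal H$ with link weights $b$. For all sufficiently small $b>0$, the resulting $2^{\binom{m-1}{2}}$ symmetric networks have self weights at least $1/2$ and have the same phases on all subsets.

*Proof:* Put $n=m-1$. Call agent $m$ the hub and the others the leaves. By Lemma 3.1, the leaf block of $K$ is real. The entries
$$K_{mj}=\beta:=a\left[\tfrac13(1-na-\bar z)+(1-a-z)\right],\qquad K_{mm}=\tfrac13|1-na-z|^2+na^2$$
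depend neither on $\mathcal H$, nor on $b$, nor on the leaf $j$. Let $g=a^2/3$ and $f=g-|\beta|^2/K_{mm}$. Using $(1-z)^2=-sz$ and $ma=1/2$, we obtain
$$\begin{aligned}\frac{fK_{mm}}{a^2}&=\frac{na^2}{3}-|1-a-z|^2-\frac23\,\mathrm{Re}\big[(1-na-z)(1-a-z)\big]\\&=-a^2\Big(1+\frac n3\Big)-s\Big(\frac56-a-\frac23\cos\omega\Big).\end{aligned}$$
Since $a\le1/6$, we have $f<0$ at every frequency. In particular $\beta\ne0$.

Let $\Theta=\mathrm{diag}(1,\dots,1,\beta/|\beta|)$, which is common to all the networks. The matrix $\tilde K=\Theta^*K\Theta$ is real, and elimination commutes with this diagonal congruence. By (3), it suffices to show that the signs of the off-diagonal entries of every $\tilde K^{(T)}$ are independent of $\mathcal H$.

At $b=0$ the leaf block is $uI+g\mathbf 1\mathbf 1^T$, where $u=|1-a-z|^2>0$. There are two cases.

- If the hub is retained, eliminating $t$ leaves multiplies the remaining off-diagonal entries, $g$ and $|\beta|$, by $u/(u+tg)>0$.
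- If the hub is eliminated, the leaf block becomes $uI+f\mathbf 1\mathbf 1^T$. Eliminating $t\le n-2$ leaves then gives off-diagonal entries $fu/(u+tf)$. These are negative, because $u+tf>0$ by positive definiteness.

Thus no off-diagonal entry vanishes at $b=0$, for any $T$ or $\omega$. The entries are continuous in $(b,\omega)$, the circle is compact, and there are finitely many $T$ and $\mathcal H$. For small $b$, every entry therefore has the sign that it has at $b=0$. ∎

The hidden links in Theorem 4.2 are weak. For the filters $W_{ji}$ used in [1], this is unnecessary. For $\rho,\kappa\ge1$, let $\mathcal C(\rho,\kappa)$ be the class of networks, of any size, such that $A$ is doubly stochastic, any two positive off-diagonal entries have ratio at most $\rho$, and $\psi_i(\omega)\le\kappa\psi_j(\omega)$ for all $i,j,\omega$.

*Theorem 4.3:*

1. If $\rho\kappa\le2$, then in every network of $\mathcal C(\rho,\kappa)$, agents $i$ and $j$ are linked if and only if $W_{ji}(1)>0$.
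2. If $\rho\kappa>2$, there is $c>0$ with the following property. For all large even $m$, the class $\mathcal C(\rho,\kappa)$ contains at least $2^{cm^2}$ networks on $m$ agents with distinct topologies and the same phases. They are symmetric, with white noise and self weights at least $1/2$.

*Proof:* 1) Let $i$ and $j$ be linked. The columns of $A$ sum to one and $a_{ji}>0$, so $\sum_{k\ne i,j}a_{ki}<\ell_i$. At $\omega=0$,
$$\sum_{k\ne i,j}d_ka_{ki}a_{kj}\le\kappa\rho\,d_ia_{ij}\sum_{k\ne i,j}a_{ki}<2d_ia_{ij}\ell_i .$$
Exchange $i$ and $j$ and average the two bounds. Then (4) gives $K_{ij}(1)<0$. The converse is in Theorem 4.1.

2) Split $\mathcal V$ into sets $U$ and $U'$ of size $n=m/2$, and put $b=1/(4n\rho)$. Link every agent of $U$ to every agent of $U'$ with weight $\rho b$. Use white noise of variance $1$ on $U$ and $1/\kappa$ on $U'$. Let
$$q=\big\lfloor n\min\{1,\ \rho(\rho\kappa-2)/2\}\big\rfloor .$$
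On $q$ fixed agents of $U$, place an arbitrary graph with link weights $b$. Every $\ell_i$ is at most $(n\rho+q-1)b\le1/2$.

By Lemma 3.1, the entries of $K$ with an index in $U'$ do not depend on this graph. For distinct $i,j\in U$, (5) gives at every frequency
$$K_{ij}\ge\kappa n\rho^2b^2-2b^2(n\rho+q-1)>0 .$$
All $2^{\binom q2}$ networks therefore have the same phases. ∎

*Remark 1:* Part 1 is close to the conditions for triangles in [5], and we do not claim its idea. It shows that the test of [1], with exact filters and $\omega=0$ among its frequencies, is correct when $\rho\kappa\le2$. Part 2 shows that no phase based rule is correct on any further class $\mathcal C(\rho,\kappa)$. Failure already occurs with equal link weights and noise variances in any ratio above two.

*Remark 2:* The two ends of each hidden link have equal noise spectra, so these examples do not contradict the generic correctness of [1]. The algorithm there, however, prunes every link whose phase stays within a tolerance $\tau>0$ of $\pi$. Since $K_{ij}>0$ on the whole circle for the hidden links, it also deletes them after any sufficiently small perturbation of the weights and spectra.

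The ambiguity is not tied to special graphs.

*Theorem 4.4:* Draw two graphs on $\mathcal V$ independently and uniformly at random. With probability tending to one as $m\to\infty$, they are the topologies of two symmetric networks with the same phases. Both networks have unit white noise and self weights at least $1/2$.

*Proof:* Let $\mathcal H$ be the intersection of the two graphs. Except with probability at most $m^4(1-4^{-4})^{m-4}$, any four vertices have a common neighbor in $\mathcal H$. Assume this holds.

First, $\mathcal H$ can be built from a spanning tree by repeatedly adding a link whose ends already have a common neighbor. To see this, join vertex $1$ to its neighborhood $\mathcal N$, and join each remaining vertex $u$ to one neighbor $p(u)\in\mathcal N$. Then proceed as follows.

- Add all links inside $\mathcal N$.
- For a link $uv$ with $v\in\mathcal N$ and $u\notin\mathcal N\cup\{1\}$, take a common neighbor $w$ of $1,u,v,p(u)$. Add $uw$ and then $uv$, if they are not yet present.
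- Add the remaining links. Their ends have a common neighbor in $\mathcal N$.

Next, regard the link weights as free positive variables, with $\ell_i=\sum_{k\ne i}a_{ik}$. By (5), a link satisfies
$$K_{ij}=a_{ij}(s-\theta_{ij}),\qquad \theta_{ij}=\ell_i+\ell_j-\frac1{a_{ij}}\sum_{k\ne i,j}a_{ik}a_{kj}.$$
We claim that the map from the weights on $\mathcal H$ to the numbers $\theta_{ij}$ has a nonsingular Jacobian at some point. On a tree the Jacobian is $N^TN$, where the unsigned incidence matrix $N$ has independent columns. Now add a link $ij$ of weight $\epsilon$ whose ends have a common neighbor, and multiply the new row of the Jacobian by $\epsilon^2$. As $\epsilon\to0$, the matrix tends to a block triangular one. Its diagonal blocks are the old Jacobian and $\sum_{k\ne i,j}a_{ik}a_{kj}>0$. The claim follows by induction. As $\theta$ is homogeneous, we may scale the weights so that all $\ell_i<1/2$.

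For either of the two graphs, give the links outside $\mathcal H$ a small positive weight. By the implicit function theorem, the weights on $\mathcal H$ can be adjusted slightly so that their $\theta_{ij}$ are unchanged. Every pair outside $\mathcal H$ has a common neighbor in $\mathcal H$, so by (5) it still has $K_{ij}>0$ at all frequencies. The two networks thus have the same phases. ∎

## V. LEARNING TOPOLOGY FROM GAINS

Let $\mathcal S_\alpha$ be the set of symmetric nonnegative matrices with unit row sums and diagonal entries at least $\alpha$. All the examples of Section IV lie in $\mathcal S_{1/2}$, so the next theorem separates them.

*Theorem 5.1:* Let $1/3\le\alpha<1$. Consider a network with $A\in\mathcal S_\alpha$, and put $\Phi=K(-1)^{-1}$.

1. The gains $|W_{ji}(-1)|$ determine $\Phi$ up to a positive factor.
2. The only $B\in\mathcal S_\alpha$ for which $(I+B)\Phi(I+B)$ is diagonal is $B=A$. Hence two networks with matrices in $\mathcal S_\alpha$ and equal gains at $\omega=\pi$ have equal weights, whatever their noise spectra.
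3. If $\alpha>1/3$, then every $B\in\mathcal S_\alpha$ satisfies
$$\|B-A\|\le\frac{8\,\big\|\mathrm{off}\big((I+B)\Phi(I+B)\big)\big\|}{\alpha(3\alpha-1)\,\min_j\psi_j(\pi)} .$$

*Proof:* All spectra are evaluated at $\omega=\pi$. Put $X=I+A$ and $Y=I+B$. The matrix $K(-1)=XDX$ is entrywise nonnegative and is positive on links. Thus $|W_{ji}|=K_{ji}/K_{jj}$, and $|W_{ij}|/|W_{ji}|=K_{jj}/K_{ii}$ whenever these gains are nonzero. Connectivity gives part 1.

By diagonal dominance, $X$ and $Y$ are positive definite and $\|Y^{-1}\|\le1/(2\alpha)$. Write $Y\Phi Y=\Psi'+O$, where $\Psi'=\mathrm{diag}(\psi_i')$ is the diagonal part, which is positive. Set
$$\Gamma=X^{-1}-Y^{-1},\qquad R=OY^{-1}X .$$
Then $\Gamma\mathbf 1=0$ and $\|R\|\le\|O\|/\alpha$. Computing $Y\Phi X$ in two ways gives $(I+Y\Gamma)\Psi=\Psi'(I-\Gamma X)+R$. Hence
$$\psi_j(Y\Gamma)_{ij}+\psi_i'(\Gamma X)_{ij}=R_{ij},\qquad i\ne j. \tag{6}$$

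Suppose that $\|\Gamma\|=2\gamma>0$, attained in row $i$. The rows of $\Gamma$ sum to zero. So the positive and negative parts of each row both sum to at most $\gamma$, with equality in row $i$. Negating $\Gamma$ and $R$ in (6) if necessary, assume that $\Gamma_{ii}\le0$. Then $S=\{j:\Gamma_{ij}>0\}$ does not contain $i$. Writing $t^-=\max(-t,0)$, we have for $j\in S$
$$(Y\Gamma)_{ij}\ge(1+\alpha)\Gamma_{ij}-\sum_{k\ne i}b_{ik}\Gamma_{kj}^-,\qquad
(\Gamma X)_{ij}\ge(1+\alpha)\Gamma_{ij}-\sum_{k\ne j}\Gamma_{ik}^-a_{kj}.$$
Summed over $j\in S$, each of the two subtracted terms is at most $(1-\alpha)\gamma$.

Divide (6) by $\psi_j+\psi_i'$. Its left side becomes a convex combination, and the finitely many coefficients are all at most some $\vartheta<1$. Summing over $S$ gives
$$\frac{\|R\|}{\min_j\psi_j}\ \ge\ \big[(1+\alpha)-2\vartheta(1-\alpha)\big]\gamma\ >\ (3\alpha-1)\gamma . \tag{7}$$
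If $O=0$, this is impossible, so $\Gamma=0$ and $B=A$. By part 1, the matrix $B$ of any network with the same gains has $O=0$. This proves part 2. Finally, $B-A=Y\Gamma X$ has norm at most $8\gamma$, and (7) gives part 3. ∎

*Remark 3:* The data in Theorem 5.1 have no redundancy. Up to scale, $\Phi$ has $m(m+1)/2-1$ entries, which is exactly the number of unknown weights and noise ratios.

If the noise levels are known, then $XDX=K(-1)$ has a unique positive definite solution $X$, however small the self weights are. For unknown noise levels this fails.

*Theorem 5.2:* There exist two symmetric networks with white noise and different topologies whose matrices $K(-1)$, and hence all of whose Wiener filters at $\omega=\pi$, coincide.

The proof is given in the Appendix.

*Learning Algorithm*

Theorem 5.1 shows that the following procedure is exact on exact gains when $A\in\mathcal S_\alpha$ and $\alpha\ge1/3$. For $\alpha>1/3$, part 3 bounds the error of an approximate minimizer with a constant independent of $m$. Step 3 is not convex, and we make no claim about its running time.

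**Algorithm 1** Topology Learning from Gains

**Input:** gains $|W_{ji}(-1)|$ and the bound $\alpha$
**Output:** weights and topology

1. Set $K_{11}=1$. Along a spanning tree of pairs with nonzero gain, set $K_{jj}=K_{ii}|W_{ij}|/|W_{ji}|$.
2. Set $K_{ji}=K_{jj}|W_{ji}|$ for all $i\ne j$.
3. Minimize $\|\mathrm{off}((I+B)K^{-1}(I+B))\|$ over $B\in\mathcal S_\alpha$.
4. Return $B$ and the graph of its positive off-diagonal entries.

## VI. RESULTS ON A FIVE NODE NETWORK

Take unit white noise, and link agent $5$ to agents $1,\dots,4$ with weight $1/10$. This is a star. Adding the cycle $1\,2\,3\,4$ with weights $1/40$ gives a wheel. Up to symmetry, the first row of $1600\,K$ is as follows.

| Entry | Star | Wheel |
|---|---|---|
| $(1,1)$ | $1440s+32$ | $1360s+54$ |
| $(1,2)$ | $16$ | $40s+4$ |
| $(1,3)$ | $16$ | $18$ |
| $(1,5)$ | $160s-80$ | $160s-80$ |

The signs agree for all $s\in[0,4]$, so the two networks have the same phases. With exact filters, the test of [1] returns the star for both and misses half of the links of the wheel. The gain $|W_{12}(-1)|$ is $1/362$ for the star and $2/67$ for the wheel.

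## VII. CONCLUSION

The phases of the Wiener filters guarantee a spanning tree and, in the worst case, nothing more. On the classes $\mathcal C(\rho,\kappa)$, the test of [1] is already exact whenever any phase based rule is. For symmetric networks with self weights at least $1/3$, the gains at one frequency determine the weights. We do not know the smallest valid bound on the self weights, which lies in $(0,1/3]$. It also remains open whether the gains at all frequencies determine the topology of every consensus network.

## VIII. APPENDIX: PROOF OF THEOREM 5.2

We show that the Jacobian of $(A,\Psi)\mapsto K(-1)$ changes sign. We then turn the resulting ambiguity of weights into an ambiguity of topology.

Let $X$ be positive definite, $\Psi$ positive diagonal and $y$ a vector. Put $r(\lambda)=(X+\lambda\Psi)^{-1}y$, and choose a basis with $X\phi_l=\lambda_l\Psi\phi_l$. Define
$$\delta(X,\Psi,y)=\frac{\det[\phi_l(i)\,r_i(\lambda_l)]_{i,l}}{\det[\phi_l(i)]_{i,l}}=\det\big[\,(r_i(\Psi^{-1}X))_{ij}\,\big]_{i,j}. \tag{8}$$
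In the second form, the scalar function $r_i$ is applied to the matrix $\Psi^{-1}X$. This form shows that $\delta$ is continuous and independent of the basis. Multiplying $X$ and $y$ by the same positive number does not change $\delta$.

*Step 1: A negative value for a matrix with nonpositive off-diagonal entries.* Let
$$Q=\frac13\begin{pmatrix}1&-2&-2\\2&-1&2\\2&2&-1\end{pmatrix},\qquad\mu=(0,2,3),\qquad C=Q\,\mathrm{diag}(\mu)\,Q^T .$$
The matrix $Q$ is orthogonal, with $\det Q=-1$ and $Q_{11}Q_{22}Q_{33}>0$. The off-diagonal entries of $C$ are $-8/9$, $-2/9$ and $-10/9$. For $t=(3M,2M,M)$, the identity is the unique permutation $\sigma$ minimizing $\sum_it_i\mu_{\sigma(i)}$. We can therefore fix $M$ so large that
$$\det[Q_{il}e^{-t_i\mu_l}]\big/\det Q<0. \tag{9}$$

Form a symmetric matrix $X_0$ from the core block $X_c=I+\epsilon C$ by attaching to core node $i$ a path of $n_i=\lceil2t_i/\epsilon\rceil$ new nodes. The new diagonal entries are $1$, and each new link has entry $-\eta$. Let $y$ equal $(2/\eta)^{n_i}$ at the far end of path $i$ and zero elsewhere. For small $\eta$, the matrix $X_0$ is positive definite.

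Take $\Psi=I$, and multiply the component of $r$ at distance $h$ from the core by $\eta^h$. On path $i$ the scaled components satisfy
$$(1+\lambda)\tilde r_h-\tilde r_{h+1}-\eta^2\tilde r_{h-1}=0,\qquad 1\le h\le n_i,$$
with the convention $\tilde r_{n_i+1}=2^{n_i}$. As $\eta\to0$, they converge to positive functions of $\lambda$. The core components converge to $(X_c+\lambda I)^{-1}w(\lambda)$, where $w_i(\lambda)=(2/(1+\lambda))^{n_i}$. The convergence is uniform on compact subsets of $(0,\infty)$.

Since $X_0\to X_c\oplus I$, the matrix in the second form of (8), with its rows scaled in this way, becomes block diagonal. The paths contribute a positive factor. The core contributes $\det[Q_{il}\,r_i(1+\epsilon\mu_l)]/\det Q$. As $\epsilon\to0$, we have $r_i(1+\epsilon\mu_l)\to\frac12e^{-t_i\mu_l}$. By (9), we get $\delta(X_0,I,y)<0$ for small $\epsilon$ and then small $\eta$.

Perturb $y$ to be strictly positive. Then $v=X_0^{-1}y$ is positive, because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Put $V=\mathrm{diag}(v)$, $X_1=VX_0V$ and $\Psi_1=V^2$. Then $X_1\mathbf 1=Vy$ is positive, and
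$$\delta(X_1,\Psi_1,X_1\mathbf 1)=\delta(X_0,I,y)/\det V<0 .$$

*Step 2: A negative value for a consensus matrix.* Let $\Lambda=\frac14\mathrm{diag}(X_1\mathbf 1)$ and $P=I-\xi(\frac12X_1-\Lambda)$. For small $\xi>0$,
$$A=\begin{pmatrix}\xi\Lambda&P\\P&\xi\Lambda\end{pmatrix}$$
is a symmetric consensus matrix. The Schur complement of $X=I+A$ onto the first block is $X_s=\xi X_1+O(\xi^2)$. Fix $\xi$ so that $\delta(X_s,\Psi_1,X_s\mathbf 1)<0$.

Let $\Psi=\Psi_1\oplus\nu I$ and $y=X\mathbf 1=2\cdot\mathbf 1$. Take the $\phi_l$ orthonormal with respect to $X$, and let $\nu\to0$ along a sequence on which they converge. They fall into two groups of equal size.

- In the first group, $\lambda_l$ stays bounded. The first blocks of $\phi_l$ and $r(\lambda_l)$ converge to the corresponding vectors for $(X_s,\Psi_1,X_s\mathbf 1)$.
- In the second group, $\lambda_l\to\infty$, and the first blocks of $\phi_l$ and $r(\lambda_l)$ tend to zero. The second block of $\phi_l$ tends to an eigenvector of the diagonal matrix $I+\xi\Lambda$, with eigenvalue $\lim\nu\lambda_l$. On its support, $r_i(\lambda_l)\to1/X_{ii}$.

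Both matrices in the first form of (8) thus become block triangular, and
$$\delta(X,\Psi,X\mathbf 1)\to\delta(X_s,\Psi_1,X_s\mathbf 1)\big/\det(I+\xi\Lambda)<0 .$$
Fix a small $\nu$. By continuity, we may also perturb $A$ so that all its entries are positive.

*Step 3: Two different weight matrices.* Let $\mathcal P$ be the convex set of pairs $(A,\Psi)$ of this size in which $A$ is a symmetric consensus matrix with positive entries and $\Psi$ is positive diagonal. It is open in an affine space of the same dimension as the symmetric matrices. Consider the map $F(A,\Psi)=XDX$, where $X=I+A$.

The map $(X,\Psi)\mapsto(XDX,\Psi)$ is a diffeomorphism on pairs with $X$ positive definite. Factor $(X,\Psi)\mapsto(XDX,X\mathbf 1)$ through it. This shows that the Jacobian determinant of $F$ is a nowhere vanishing continuous multiple of $\det J$, where $J$ is the derivative of $X\mathbf 1$ with respect to $\Psi$ at fixed $XDX$.

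Along such a variation, $\dot XDX+XD\dot X=XD\dot\Psi DX$. Multiply by $\phi_l^T$ on the left and by $(DX+\lambda_lI)^{-1}\mathbf 1$ on the right. With $y=X\mathbf 1$, this gives
$$\phi_l^T\dot X\mathbf 1=\lambda_l\,\phi_l^T\dot\Psi\,r(\lambda_l).$$
Hence $\det J=\delta(X,\Psi,X\mathbf 1)\prod_l\lambda_l$.

At $\Psi=I$ we have $r_i(\lambda)=2/(2+\lambda)$, so $\det J>0$. Step 2 gives a point where $\det J<0$. A continuous injection on a connected open set has constant local degree [9], so $F$ is not injective. We obtain entrywise positive symmetric consensus matrices $A\ne B$ and positive diagonal matrices $D,E$ such that
$$XDX=YEY,\qquad X=I+A,\quad Y=I+B .$$

*Step 4: Two different topologies.* For symmetric $Z$ in a small ball around zero, define $Z'$ by requiring $Y-Z'$ to be the positive definite solution of
$$(Y-Z')E(Y-Z')=(X-Z)D(X-Z). \tag{10}$$
Then $Z'$ depends smoothly on $Z$ and vanishes only for $Z=0$. Consider
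$$\tilde A=\begin{pmatrix}A-Z/2&Z/2\\Z/2&A-Z/2\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B-Z'/2&Z'/2\\Z'/2&B-Z'/2\end{pmatrix},$$
with white noise of inverse variances $D\oplus D$ and $E\oplus E$. Their matrices $K(-1)$ agree on vectors $(x,x)$ by Step 3, and on vectors $(x,-x)$ by (10). It therefore suffices to find $Z$ such that $Z$ and $Z'$ are entrywise nonnegative and have different zero patterns.

Suppose that there is none. The entrywise positive $Z$ in the ball form a connected set. It contains $\epsilon X$ for small $\epsilon$, and there $Z'=\epsilon Y$ is positive. Along a path in this set, the first zero of an entry of $Z'$ would give the required $Z$. So $Z'$ is positive throughout the set. By continuity, $Z'$ is nonnegative whenever $Z$ is, and by assumption their zero patterns then agree.

In particular, for a coordinate vector $e_i$, the choice $Z=te_ie_i^T$ with $t\ge0$ makes $Z'$ a multiple of $e_ie_i^T$. Differentiating (10) at $t=0$ shows that $Xe_i$ is proportional to $Ye_i$. Both columns sum to $2$, so they are equal. As $i$ is arbitrary, $A=B$, a contradiction. ∎
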